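# Round then Learn: How Stable Can a Deterministic Rule Selector Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. (2026) learn a runtime monitor and calibrate it on the same trajectories. Their error bound charges for the instability of the selector in place of the size of the rule class, but it does not say how small this charge can be. We determine it up to constants for deterministic, permutation-invariant selectors that nearly maximize the empirical separation. Suppose that trajectories are i.i.d. within each class and have at most $k$ distinct predicate tables, and let the class size $n$ grow with $k$ fixed. When $s\le n/\log n$ trajectories are redrawn, the minimax probability that the selected rule set changes has order
$$\sqrt{s\log(1+\min\{s,k\})/n}.$$
Consequently, the best bound obtainable from their theorem, over all such selectors and all its tuning parameters, exceeds the error budget by order $(\log k/n)^{1/4}$ in the worst case. A union bound gives order $n^{-1/2}$. The lower bounds combine the Borsuk–Ulam theorem with isoperimetry, and the upper bounds come from an explicit rounding of the training histogram.

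## 1 Introduction

A runtime monitor watches an agent and decides when to stop it. Labeled trajectories are expensive, so it is attractive to use all of them both to select the monitor and to certify its false-intervention rate.

There are two standard ways to justify this reuse. Uniform convergence pays for every rule set that could have been selected. Stability pays only for the sensitivity of the actual selector to its data (Bousquet and Elisseeff, 2002; Liang and Barber, 2025). The Learn then Bet (LeBet) framework of Chen et al. (2026) takes the second route. Its guarantee improves with the length of an unobserved extension of the sample, provided that the selector tolerates exchanges with that extension. A constant selector tolerates every exchange, but a useful selector must react to its data. This raises the following question: *How stable can a selector be while it still learns, and what is the best guarantee that its stability can certify?*

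We answer both parts for deterministic, permutation-invariant selectors, in large samples with a fixed number $k$ of trajectory types. Our contributions are:

1. **Optimal instability (Theorem 1).** Under i.i.d. sampling, the minimax probability of a change after redrawing $s\le n/\log n$ trajectories has order $\sqrt{s\log(1+\min\{s,k\})/n}$. One rounding scheme attains it for every rule class and all such $s$. For a single redraw, the rate does not depend on $k$.
2. **A fourth-root barrier (Theorem 2).** We find the minimax excess of the LeBet bound under i.i.d. sampling, including its dependence on the error budget and the confidence level. It decays as $n^{-1/4}$. Neither a better search algorithm nor a better choice of the extension length removes this loss.
3. **The exact number of fits (Proposition 3).** Without independence, a selector can be confined to $m+1$ outputs over all ways of holding out $m$ class-0 trajectories. This is optimal when $k\ge m+2$ and the optimization slack is small.

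## 2 Preliminaries

Write $[a]_+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$. The symbols $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm. Let $\phi,\Phi$ be the standard normal density and distribution function, and put $\Psi=\phi\circ\Phi^{-1}$. This function is concave, is symmetric about $1/2$, vanishes at $0$ and $1$, and satisfies $\Psi\Psi''=-1$. Moreover,
$$\Psi(q)\le q\sqrt{2\log(1/q)}\quad(0<q\le1),\qquad \Psi(q)\ge cq\sqrt{\log(1/q)}\quad(0<q\le1/2).\tag{1}$$

Throughout, we fix an error budget $\epsilon\in(0,1/4]$, a slack $\eta\in(0,1/8]$, a failure probability $\beta\in(0,1/2]$, and an integer $k\ge7$. "For large $n$" means beyond a threshold that depends only on the fixed parameters.

## 3 Problem Statement: Stability of Learned Monitors

We use the model of Chen et al. (2026). Class 1 contains the trajectories that need intervention, and class 0 contains the others. We observe $n$ trajectories from each class.

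A finite pool of binary predicates is evaluated at every step. A rule set $\mathcal S$ in the class $\mathcal C$ is an OR of at most $K_{\mathcal S}$ conjunctions of at most $K_{\mathcal R}$ predicates. It defines a binary monitor $X_t(\mathcal S)$. Let $\widehat U$ and $\widehat L$ be the maximum and minimum of its running average over a finite window $\mathcal W$.

The *empirical separation* $\widehat\Delta^\epsilon(\mathcal S)$ is the largest value of $[p_1-p_0]_+$ such that at most a fraction $\epsilon$ of class 0 has $\widehat U>p_0$ and at most a fraction $\epsilon$ of class 1 has $\widehat L<p_1$.

A *selector* $\widehat{\mathcal S}$ is a deterministic, measurable, permutation-invariant map from training samples to $\mathcal C$, as their theorem requires. It is an *$\eta$-maximizer* if, on every sample with $n$ trajectories per class,
$$\widehat\Delta^{\epsilon+\eta}(\widehat{\mathcal S})\ge\max_{\mathcal S\in\mathcal C}\widehat\Delta^{\epsilon}(\mathcal S).$$
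An exact maximizer has this property for every $\eta$.

The *type* of a trajectory is the table of all its predicate values up to the end of the window. A problem *has $k$ types* if this table takes at most $k$ values in each class. For i.i.d. sampling from class laws $\mathbf P=(P_0,P_1)$, define
$$\mathrm{ins}_s(\widehat{\mathcal S},\mathbf P):=\mathbb P\big(\widehat{\mathcal S}(D)\ne\widehat{\mathcal S}(D')\big),$$
where $D'$ is obtained from the training sample $D$ by redrawing $s$ class-0 trajectories.

**The LeBet certificate.** Extend class $y$ by $m_y\ge1$ unobserved trajectories. Given a training index set $I$ and a trajectory $i$ of class $y$, fit the monitor on $I\setminus\{i\}$ and put
$$S_i(I):=\max_{t\in\mathcal W}\frac{(-1)^y}{t}\sum_{t'\le t}\mathbb E\big[X_{t',i}\mid\text{fitting sample, history of $i$ before step $t'$}\big].$$
Let $I$ be the observed training set, and let $I'$ consist of $n$ uniformly chosen indices from each extended class.

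**Assumption (Leave-one-out stability; Chen et al., 2026).** With probability at least $1-\kappa$, each class $y$ has at most $\theta_y(n+m_y)$ indices with $|S_i(I)-S_i(I')|>B$.

Put $m=m_0$, $b=\lfloor\theta_0(n+m)\rfloor$ and $r=\lfloor\epsilon n\rfloor$. Order $n$ training points and $m$ extension points uniformly at random, and let $J^a$ count the extension points before the $(a+1)$st training point. Set $W=1\wedge\big((J^{r+b}+b)/m\big)$ if $r+b<n$, and $W=1$ otherwise. We take the next label to be an independent fair coin. Their certificate is then
$$\delta:=\min_{0\le u\le1}\Big\{u+\frac{\mathbb E[W-u]_++2\kappa(1-u)}{\beta}\Big\}.\tag{2}$$

With confidence $1-\beta$, it bounds the training-conditional probability that the next class-0 score exceeds its calibrated level by more than $2B$ (Chen et al., 2026, Section 7). Their false-intervention bound is (2) at $\beta/2$ plus a nonnegative betting term, so it is at least $\delta$.

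Let $\delta^\star(\widehat{\mathcal S},\mathbf P)$ be the infimum of (2) over all $m_0,m_1,\theta_0,\theta_1,\kappa$ and $B<1$ for which the assumption holds when the extended sample is i.i.d. within classes. Class-0 scores lie in $[0,1]$, so excluding $B\ge1$ discards only vacuous statements.

## 4 Motivation: Round then Learn

The separation depends on the sample only through the two normalized histograms of types. We can therefore stabilize a learner by rounding these histograms first. A fixed grid is a poor choice, because near a corner all $k$ coordinates can cross a boundary.

We use $k+1$ shifted grids and take the first one whose boundaries are far from the histogram. Fix a transcendental $\tau$ with $0<4\tau k(k+1)\le\eta$. For $j=1,\dots,k+1$, put
$$\Gamma_j:=\{4\tau i: i\ge1,\ i\equiv j \ (\mathrm{mod}\ k+1)\},\qquad F_j(x):=\sum_{z=1}^k\big[\tau-\operatorname{dist}(x_z,\Gamma_j)\big]_+^2 .$$

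> **Algorithm 1: Round then Learn**
>
> **Round.** For the histogram $x$ of each class, let $\jmath(x)$ be the first $j$ with $F_j(x)<\tau^2/4$. The *cell* of $x$ is specified by $\jmath(x)$ and, for each $z$, the interval cut out by $\Gamma_{\jmath(x)}$ that contains $x_z$. Replace $x$ by a fixed probability vector $R(x)$ in its cell.
>
> **Learn.** Maximize the separation of the rounded histograms at budget $\epsilon+\eta/2$, breaking ties in a fixed order.

Each coordinate is within $\tau$ of at most one grid. Hence some $F_j(x)$ vanishes, and $\jmath(x)$ exists. Cells have $\ell_1$-diameter at most $\eta$, so rounding changes the frequency of any set of types by at most $\eta/2$. Applying this before and after the maximization shows that Algorithm 1 is an $\eta$-maximizer.

The construction has three features. The shifts make different tests depend locally on disjoint sets of types. The quadratic penalty makes each test resemble a single halfspace, even near a corner. Transcendence of $\tau$ prevents the boundary of a test from being tangent to a face of the simplex.

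## 5 Optimal Instability

Put $\rho_s:=\sqrt{s\log(1+s\wedge k)/n}$.

**Theorem 1 (Optimal instability).** *The following hold for large $n$.*

1. *There is a problem with $k$ types and $K_{\mathcal R}=K_{\mathcal S}=1$ such that, for every $\eta$-maximizer and $1\le s\le n$,*
$$\sup_{\mathbf P}\mathrm{ins}_s(\widehat{\mathcal S},\mathbf P)\ge c_\epsilon(1\wedge\rho_s).$$
*Here $c_\epsilon>0$ depends only on $\epsilon$. If $\eta\le\epsilon/(4k)$, the problem can be chosen with $|\mathcal C|\le k$.*
2. *For every problem with $k$ types and $1\le s\le n/\log n$, Algorithm 1 satisfies*
$$\sup_{\mathbf P}\mathrm{ins}_s(\widehat{\mathcal S},\mathbf P)\le C\rho_s .$$

*Proof.* See Appendices B and C. ∎

Thus, for large $n$, the probability of a change after one redraw can be made at most $C/\sqrt n$, whatever the rule class. The dimension emerges only as more trajectories are redrawn, and its effect saturates at $s=k$.

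The lower bound has two ingredients. Topology supplies a law under which the output is spread over many monitors. Isoperimetry then shows that each unlikely output has a large boundary relative to its probability. Permutation invariance is essential in the second step.

## 6 Limits of Learned Intervention Guarantees

Put
$$\omega_n:=\Big(\frac{\epsilon\,\log k\,\log(1/\beta)}{\beta^2\,n}\Big)^{1/4}.$$

**Theorem 2 (Fourth-root barrier).** *The following hold for large $n$.*

1. *In the problems of Theorem 1(1), every $\eta$-maximizer satisfies $\sup_{\mathbf P}\delta^\star(\widehat{\mathcal S},\mathbf P)\ge\epsilon+c\,\omega_n$.*
2. *In every problem with $k$ types, Algorithm 1 satisfies $\sup_{\mathbf P}\delta^\star(\widehat{\mathcal S},\mathbf P)\le\epsilon+C\omega_n$. This holds with $B=\theta_0=\theta_1=0$.*

*Proof.* See Appendix D. ∎

The exponent comes from the two roles of the extension. Its rank fluctuation has order $\sqrt{\epsilon\log(1/\beta)/m}$, which favors large $m$. The exchange replaces about $m$ training points and costs order $\beta^{-1}\sqrt{m\log k/n}$. The two terms balance when $m$ has order $\sqrt n$. In part (1), a single law defeats every choice of $m_y$, $\theta_y$ and $B<1$, however the selector behaves on leave-one-out samples.

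For comparison, LeBet never intervenes on a trajectory whose $\widehat U$ is at most the in-sample class-0 level. Hoeffding's inequality and a union bound therefore certify the false-intervention rate $\epsilon+\sqrt{\log(|\mathcal C|/\beta)/(2n)}$ for any selector. For an exact maximizer, part (1) applies with $|\mathcal C|\le k$ and gives an excess of order at least $(\log|\mathcal C|/n)^{1/4}$. So the class size does enter (2), through $\kappa$. The barrier concerns this certificate; the true error obeys the smaller bound.

## 7 Finite Exchangeable Extensions

Chen et al. (2026) also allow dependent trajectories, including a random ordering of any fixed population. Fix the class-1 sample and a class-0 population of size $n+m$. The *fits* of this population are the outputs of the selector on its subsets of size $n$.

**Proposition 3 (Number of fits).** *Fix $m\ge1$.*

1. *If $mk^2\le\eta n$, every problem with $k$ types has an $\eta$-maximizer with at most $m+1$ fits on every population.*
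2. *If $k\ge m+2$, $\eta<\epsilon/m$ and $n$ is large, there is a problem with $k$ types in which every $\eta$-maximizer has at least $m+1$ fits on some population.*

*Proof.* See Appendix E. ∎

The selector in part (1) also outputs its levels $p_0,p_1$, and the count includes them. Each output has at most $(\epsilon+\eta)n+m$ population members with $\widehat U>p_0$. Under exchangeability, condition on the class-1 sample and the unordered population, and apply Hoeffding's (1963) inequality for sampling without replacement. The fraction of the extension with $\widehat U>p_0$ then exceeds $\epsilon+\eta+m/n+t$ with probability at most $(m+1)e^{-2mt^2}$. This bound needs no stability assumption.

## 8 Related Work

Stability bounds for leave-one-out estimates include those of Devroye and Wagner (1979) and Bousquet and Elisseeff (2002). Caponnetto and Rakhlin (2006) prove asymptotic stability of empirical risk minimization over Donsker classes. Nachum et al. (2026) study minimax limits of cross-validation through the majority rule. Liang and Barber (2025) derive training-conditional coverage from stability under changes of many points, and Chen et al. (2026) extend that argument to finite exchangeability. These last two papers take the stability parameters as given, whereas we optimize them over selectors.

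The closest lower bounds concern two independent samples, which is the case $s=n$. Chase et al. (2023) and Dixon et al. (2023) show that an accurate learner may need a long list of possible outputs. Chase et al. (2024) introduce the Borsuk–Ulam approach, of which Lemma 6 is a variant. Through the triangle inequality, these results give an instability of order only $s/n$. We are not aware of an earlier determination of the minimax rate for $s\ll n$.

Hopkins et al. (2024) connect replicability with shared randomness to the average surface area of tilings. Our upper bound needs small surface area near every point. Shifted grids are classical in dimension theory, and taking the first of several translated round bodies appears in Kindler et al. (2008).

Proposition 3 resembles set agreement with $m$ failures, where $m+1$ values are necessary and sufficient (Chaudhuri, 1993; Herlihy and Shavit, 1999). Mirzakhani and Vondrák (2015) construct Sperner labelings with few colors on every cell of one orientation, which is related to the case $m=1$.

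## 9 Discussion

Improving the worst-case exponent $1/4$ requires a different analysis or a selector outside the present class. Randomization is one option. A uniformly shifted grid of width $\eta/k$, as in Impagliazzo et al. (2022), separates two histograms with probability at most $k\|x-x'\|_1/\eta$. With a shared shift, the instability is therefore $O(\sqrt s/n)$ for fixed $k$ and $\eta$.

Our rates hold for large $n$ at fixed $k$, and $k$ can be exponential in the pool size and the horizon. The proof of Theorem 1(2) uses compactness and gives no explicit threshold for $n$. The hard laws depend on $n$ and on the selector. Whether the same stability is attainable with $n$ polynomial in $\log|\mathcal C|$ remains open.

## Appendix A. Auxiliary Lemmas

### A.1 Isoperimetry

The first lemma is Bobkov's inequality for general product spaces (Bobkov and Götze, 1999). We include its short proof. Write $\operatorname{Var}_i$ for the variance in coordinate $i$ with the others fixed.

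**Lemma 4.** *A $[0,1]$-valued function $g$ on a finite product probability space satisfies*
$$\Psi(\mathbb Eg)\le\mathbb E\Big(\Psi(g)^2+2\sum_i\operatorname{Var}_ig\Big)^{1/2}.$$

*Proof.* Consider one coordinate, and assume $q=\mathbb Eg\in(0,1)$. For $t$ between $q$ and $x$, concavity gives $\Psi(t)\ge\Psi(q)(x-t)/(x-q)$. Taylor's formula with $\Psi''=-1/\Psi$ then gives
$$\Psi(x)\ge\Psi(q)+\Psi'(q)(x-q)-(x-q)^2/\Psi(q).$$
Hence $\Psi(q)^2-(\mathbb E\Psi(g))^2\le2\Psi(q)(\Psi(q)-\mathbb E\Psi(g))\le2\operatorname{Var}g$. Jensen's inequality for the Euclidean norm finishes this case.

In general, let $\mathbb E'$ average all coordinates but the last, $N$, and apply the one-coordinate case to $\mathbb E'g$. Bound $\Psi(\mathbb E'g)$ by induction, use $(\operatorname{Var}_N\mathbb E'g)^{1/2}\le\mathbb E'(\operatorname{Var}_Ng)^{1/2}$, and apply Jensen's inequality again. ∎

**Lemma 5 (Symmetric functions).** *Let $f$ be a symmetric $\{0,1\}$-valued function of $n$ i.i.d. draws from a finite law whose atoms all have mass at least $p$. Suppose $q=\mathbb Ef\le1/2$ and $144/p\le s\le n$. The probability $\nu$ that redrawing $s$ points changes $f$ satisfies*
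$$\nu\ge\min\Big\{\frac q2,\ \frac{\Psi(q)}{12}\sqrt{\frac sn}\Big\}.$$

*Proof.* Let $g$ be the conditional mean of $f$ given the $n-s$ retained points. Then $\nu=2\mathbb Eg(1-g)$.

Fix all retained points except the $i$th. Now $f$ is a symmetric function of $s+1$ independent draws, and $g$ is its conditional mean given one of them. The $s+1$ such conditional means are orthogonal after centering and have equal variances. Bessel's inequality gives $\operatorname{Var}_ig\le1/(4s)$. Since all atoms have mass at least $p$, changing one point changes $g$ by at most $(ps)^{-1/2}\le1/12$.

Put $\tilde g=1\wedge[3g-1]_+$ and $\mathcal M=\{1/4\le g\le3/4\}$. Outside $\mathcal M$, both $\Psi(\tilde g)$ and every $\operatorname{Var}_i\tilde g$ vanish. Everywhere, $\operatorname{Var}_i\tilde g\le9/(4s)$ and $\Psi^2\le1/2$. Also $\mathbb P(\mathcal M)\le8\nu/3$. Lemma 4 gives
$$\Psi(\mathbb E\tilde g)\le\sqrt{5n/s}\;\mathbb P(\mathcal M)\le6\nu\sqrt{n/s}.$$

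Finally, $|\tilde g-g|\le2g(1-g)$, so $|\mathbb E\tilde g-q|\le\nu$. If $\nu\le q/2$, then $\mathbb E\tilde g\in[q/2,1-q/2]$, and hence $\Psi(\mathbb E\tilde g)\ge\Psi(q)/2$. ∎

### A.2 Spreading the Output

**Lemma 6.** *Let $L\ge2$. Let $v\mapsto Q_v$ be a continuous map from the unit $\ell_1$-sphere of $\mathbb R^{2L-1}$ to the laws on a finite set. For some $v$, the atoms of $Q_v$ with mass at most $1/L$ have total mass at least $\mathrm{TV}(Q_v,Q_{-v})$.*

*Proof.* Label the atoms by distinct positive integers $a$, and consider
$$v\mapsto\sum_a[Q_v(a)-1/L]_+\,(1,a,\dots,a^{2L-3})\in\mathbb R^{2L-2}.$$
By the Borsuk–Ulam theorem, this map takes the same value at some $v$ and $-v$. Each of the two sums has at most $L-1$ nonzero terms, and any $2L-2$ of the vectors are linearly independent. So $Q_v(a)=Q_{-v}(a)$ whenever $Q_v(a)>1/L$. Only the other atoms contribute to $\mathrm{TV}(Q_v,Q_{-v})=\sum_a[Q_v(a)-Q_{-v}(a)]_+$. ∎

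### A.3 The Rank Term

Let $\mathrm{CV}(V)=\min_u\{u+\mathbb E[V-u]_+/\beta\}$. This is the mean of the upper $\beta$ fraction of the law of $V$ (Rockafellar and Uryasev, 2002).

**Lemma 7.** *For $n\ge2$, the following hold.*

1. *$\min\{1/2,\mathrm{CV}(W)+\kappa/\beta\}\le\delta\le\mathrm{CV}(W)+2\kappa/\beta$.*
2. *$\mathrm{CV}(W)\ge\mathrm{CV}(J^r/m)$ and $\mathrm{CV}(W)\ge\epsilon-1/n+\tfrac12(1\wedge(b/m))$.*
3. *If $n,m\to\infty$ with $m=o(n)$, then $\sqrt m\,(\mathrm{CV}(J^r/m)-\epsilon)\to\sqrt{\epsilon(1-\epsilon)}\,\Psi(\beta)/\beta$. For fixed $m$, this quantity also has a positive limit.*

*Proof.* For the lower bound in part (1), distinguish whether the minimizer in (2) is at least $1/2$. The upper bound uses $1-u\le1$.

For part (2), $J^a$ is nondecreasing in $a$, so $W\ge J^r/m+(1\wedge(b/m))(1-J^r/m)$. Also $\mathrm{CV}(W)\ge\mathbb EW$ and $\mathbb EJ^r/m=(r+1)/(n+1)\in[\epsilon-1/n,1/2]$.

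For part (3), generate the ordering by independent uniform variables. Given the $(r+1)$st smallest training value $\Theta$, the count $J^r$ is $\mathrm{Bin}(m,\Theta)$, and $\mathbb E(\Theta-\epsilon)^2=O(1/n)$. Thus $\sqrt m(J^r/m-\epsilon)$ has bounded second moments and converges in law to $N(0,\epsilon(1-\epsilon))$. For fixed $m$, its limit is instead a nondegenerate centered law. Convergence holds in the Wasserstein-1 distance, for which $\mathrm{CV}$ is continuous. The standard normal law has $\mathrm{CV}=\Psi(\beta)/\beta$. ∎

## Appendix B. Proof of Theorem 1(1)

### B.1 The Hard Problems

Class 0 has a neutral trajectory and trajectories $(i,\sigma)$ for $i\le\lfloor(k-1)/2\rfloor$ and $\sigma=\pm1$. Class 1 has one trajectory, on which every predicate fires. The initial request identifies the trajectory, and predicates are constant in time. Hence observed averages and conditional means both equal the monitor value. We identify a predicate with the set of class-0 trajectories on which it fires.

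Fix an integer $2\le L\le(k+1)/4$ and put $\ell=2L-1$. For $v\in\mathbb R^\ell$ with $\|v\|_1=1$, we define a class-0 law $P_v$ that gives no mass to pairs with $i>\ell$.

*Arbitrary slack.* The predicates are the sets that contain exactly one member of each pair and omit the neutral trajectory. For $i\le\ell$, put
$$P_v(i,\sigma)=\frac{\epsilon}{2\ell}+(1-\epsilon)[\sigma v_i]_+ .$$
Some predicate has mass $\epsilon/2$. The masses of any predicate under $P_v$ and $P_{-v}$ sum to one. Set $\lambda=1/2$.

*Slack $\eta\le\epsilon/(4k)$.* For each $(i,\sigma)$, one predicate contains all non-neutral trajectories except $(i,\sigma)$. Thus $|\mathcal C|\le k$. Put $a=\epsilon/(1-1/(2\ell))$, give the neutral trajectory mass $1-a$, and for $i\le\ell$ set
$$P_v(i,\sigma)=\frac a{4\ell}+\frac a2[\sigma v_i]_+ .$$
Set $\lambda=\epsilon+a/(4\ell)$. The predicate indexed by $(i,\sigma)$ has mass $\lambda-a[\sigma v_i]_+/2$ if $i\le\ell$, and mass $a>\lambda$ otherwise. Since $\max_i|v_i|\ge1/\ell$, some predicate has mass at most $\epsilon-a/(4\ell)$.

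In both problems, the following hold with $p=\epsilon/(8L)$:

- **(a)** The laws $P_v$ have a common support, and all their atoms have mass at least $p$.
- **(b)** Under each $P_v$, some predicate has mass at most $\epsilon-p$.
- **(c)** Every predicate has mass at least $\lambda$ under $P_v$ or under $P_{-v}$, and $\lambda>\epsilon+\eta$.

### B.2 The Hard Law

Let $H(D)$ be the set of trajectories in the common support on which the selected monitor fires.

**Lemma 8.** *For large $n$ and every $\eta$-maximizer, there is a $v$ such that, under $P_v$ and simultaneously for all $144/p\le s\le n$,*
$$\mathbb P(H(D)\ne H(D'))\ge c\big(1\wedge\sqrt{s\log L/n}\big).$$

*Proof.* Let $Q_v$ be the law of $H(D)$. It is continuous in $v$. The training histogram converges to $P_v$ in probability, uniformly in $v$. By (b), the maximal empirical separation is therefore one with probability tending to one.

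On that event, the selector returns a predicate with empirical mass at most $\epsilon+\eta$. So, with probability tending to one, it returns a predicate whose $P_v$-mass is below $\lambda$. By (c), the corresponding values of $H$ for $v$ and for $-v$ are disjoint. Thus $\mathrm{TV}(Q_v,Q_{-v})\ge1/2$ for all $v$ once $n$ is large.

Choose $v$ by Lemma 6. Apply Lemma 5 to the indicator of each value $a$ of $H$ with $q_a:=Q_v(a)\le1/L$. A change of $H$ changes exactly two indicators, so (1) gives
$$\mathbb P(H(D)\ne H(D'))\ge\frac12\sum_{q_a\le1/L}q_a\min\Big\{\frac12,\ c\sqrt{\frac{s\log L}n}\Big\}.$$
These masses sum to at least $1/2$. ∎

*Proof of Theorem 1(1).* Put $s_0=\lceil2304/\epsilon\rceil$. If $s\ge s_0$, use Lemma 8 with
$$L=\big\lfloor\min\{(k+1)/4,\ \epsilon s/1152\}\big\rfloor\ge2.$$
Then $s\ge144/p$, and $\log L\ge c_\epsilon\log(1+s\wedge k)$.

If $s<s_0$, take $L=2$ and $j=\lceil s_0/s\rceil$. Redrawing $j$ disjoint blocks in turn gives $\mathrm{ins}_{js}\le j\,\mathrm{ins}_s$. Lemma 8 applies to $js$, and $j\le s_0$. ∎

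## Appendix C. Proof of Theorem 1(2)

It suffices to prove the first statement of the following lemma. The second is used in Appendix D.

**Lemma 9.** *Let $x$ be the histogram of $n$ independent draws from a law on $k$ types, and let $x'$ be obtained by redrawing $s$ of them. For large $n$, uniformly in the law and in $1\le s\le n/\log n$:*

1. *$\mathbb P(R(x)\ne R(x'))\le C\rho_s$.*
2. *The probability that deleting some single draw changes $R$ is $O(n^{-1/2})$, with a constant depending on $k$ and $\tau$.*

The proof has four steps:

1. Describe the rounding near a limiting law.
2. Bound the Gaussian size of its boundaries.
3. Transfer this bound to the lattice of counts.
4. Average over the redrawn points.

It is enough to prove the bounds along a subsequence of an arbitrary sequence of laws $P^{(n)}$ and sizes $s=s_n$. We may therefore assume that $P^{(n)}\to P$, and that $s$ is constant or tends to infinity. Constants denoted by $K$ may depend on $P,k,\tau$ and on any fixed direction $e$ in use.

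Write $nx=Y+u$ and $nx'=Y+u'$. Here $Y,u,u'$ are independent multinomial count vectors of sizes $n-s,s,s$. Put $h=u'-u$ and $\xi=(Y-\mathbb EY)/\sqrt n$. Call a value of $Y$, $u$ or $u'$ *typical* if it is within $n^{2/3}$ of its mean. Atypical values have probability $o(1/n)$, and we discard them.

### C.1 Local Structure

Let $j^*$ be the first index with $F_{j^*}(P)<\tau^2/4$. Call $j<j^*$ *active* if $F_j(P)=\tau^2/4$. Near $P$, the index $\jmath$ is active or equal to $j^*$. It also determines the cell there, because every coordinate of $x$ is more than $\tau/2$ from $\Gamma_{\jmath(x)}$. From now on, $i$ and $j$ range over active indices.

The sets $T_j=\{z:\operatorname{dist}(P_z,\Gamma_j)\le\tau\}$ are nonempty, disjoint, and contained in the support of $P$. No $P_z$ lies on an active grid. Near $P$, the function $F_j$ is therefore convex and continuously differentiable, and it depends only on the coordinates in $T_j$. Its gradient $w_j$ at $P$ has norm $\tau$.

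We claim that $w_j$ is not constant on the support of $P$. Otherwise, if the support has $\ell$ points, each positive $P_z$ is at distance $\tau(1-1/(2\sqrt\ell))$ from $\Gamma_j$. Then $1/\tau=\sum_zP_z/\tau$ is algebraic, a contradiction. Hence $\sigma_j^2:=\operatorname{Var}_P(w_j)>0$.

For a count vector $N$, put $V_j(N)=\sqrt n\,(F_j(N/n)-\tau^2/4)$. Pass to a subsequence on which $V_j(nP^{(n)})\to t_j\in[-\infty,\infty]$. For deterministic $u$ with $\|u-sP^{(n)}\|=o(\sqrt n)$, the central limit theorem gives the joint convergence
$$V_j(Y+u)\Rightarrow G_j:=t_j+\langle w_j,\zeta\rangle,\qquad\zeta\sim N(0,\operatorname{diag}P-PP^\top).\tag{3}$$

### C.2 Gaussian Boundaries

We construct numbers $\varphi_j$ such that, for all $g,K\ge0$,
$$\limsup_{a\downarrow0}\frac1a\,\mathbb P\big(|G_j|\le ga,\ G_i\ge-Ka\ \ \forall i<j\big)\le2g\varphi_j,\tag{4}$$
and such that, for large $n$,
$$\sum_j\varphi_j\,\mathbb E|\langle w_j,h\rangle|\le C\sqrt{s\log(1+s\wedge k)}.\tag{5}$$

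Give index $j$ the mass $P(T_j)$. Split the active indices greedily into consecutive groups, each of which has total mass at most $1/2$ or is a single heavier index. Two consecutive groups have total mass above $1/2$, so there are at most three groups.

For a single heavier index, take $\varphi_j=1/\sigma_j$. Then (4) holds. Since $\mathbb E\langle w_j,h\rangle^2=(2+o(1))s\sigma_j^2$, its contribution to (5) is at most $2\sqrt s$.

Now consider a group whose types form a set $T$ with $P(T)\le1/2$. The covariance of $\zeta_T$ is dominated by $\operatorname{diag}(P_z)_{z\in T}$, and the ratio of their determinants is $1-P(T)$. So the density of $\zeta_T$ is at most $\sqrt2$ times that of independent $N(0,P_z)$ variables. Under the latter law, the $G_j$ in the group are independent.

Put $\beta_j=\|w_j\|_{L^2(P)}$, $q_j=\Phi(-t_j/\beta_j)$, and $\pi_j=q_j\prod_{i<j}(1-q_i)$, with the product restricted to the group. Then $\sum_j\pi_j\le1$. Drop the conditions in (4) that come from earlier groups. Concavity gives $\Psi(q_j)\prod_{i<j}(1-q_i)\le\Psi(\pi_j)$, so (4) holds with
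$$\varphi_j=\sqrt2\,\Psi(\pi_j)/\beta_j .$$

The variable $\langle w_j,h\rangle$ is a sum of $s$ independent centered differences. Bound its absolute mean once by its standard deviation and once by the triangle inequality. Since $\|w_j\|_{L^1(P)}\le\beta_j\sqrt{P(T_j)}$, for large $n$ we obtain
$$\mathbb E|\langle w_j,h\rangle|\le3\sqrt s\,\beta_j\alpha_j,\qquad\alpha_j:=1\wedge\sqrt{sP(T_j)}.$$

Put $\Lambda=s\wedge k$, so that $\sum_j\alpha_j^2\le\Lambda$. It remains to bound $\sum_j\alpha_j\Psi(\pi_j)$. By (1), the terms with $\pi_j\ge(1+\Lambda)^{-2}$ sum to at most $2\sqrt{\log(1+\Lambda)}$. Every other term has
$$\Psi(\pi_j)^2\le2\pi_j^{3/2}\le2\pi_j/(1+\Lambda).$$
By Cauchy–Schwarz, these terms sum to at most $\sqrt2$. This proves (5).

### C.3 From Gaussian Boundaries to Counts

Fix a nonzero integer vector $e$ that has sum zero and vanishes outside the support of $P$. Let $\mu$ be the mass function of $Y$. Moving one point between two types $z',z$ in this support multiplies $\mu(y)$ by
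$$\frac{y_{z'}P^{(n)}_z}{(y_z+1)P^{(n)}_{z'}}=\exp\Big\{O\Big(\frac{1+\|\xi(y)\|}{\sqrt n}\Big)\Big\},$$
provided that $\|y-\mathbb EY\|\le2n^{2/3}$. Hence, for typical $y$, $0<a\le1$ and integers $0\le l\le a\sqrt n$,
$$\mu(y)\le\mu(y+le)\exp\{Ka(1+\|\xi(y+le)\|)\}.$$

Let $A$ be a set of typical values with at most $M$ points on each line $y+\mathbb Ze$. Let $A^+$ be the union of the translates $A+le$. Summing over $y\in A$ and $l$ counts each point of $A^+$ at most $M$ times, so
$$\sqrt n\,\mu(A)\le\frac Ma\,\mathbb E\big[\exp\{Ka(1+\|\xi\|)\}\,\mathbf 1\{Y\in A^+\}\big].\tag{6}$$
The vector $\xi$ is sub-Gaussian uniformly in $n$. Taking $a=1$ gives
$$\sqrt n\,\mu(A)\le KM.\tag{7}$$

Suppose further that $u$ is as in (3), that $V_j(y+u)\to0$ uniformly on $A$, and that $V_i(y+u)\ge0$ on $A$ for $i<j$. On $A^+$, we then have
$$|V_j(y+u)|\le a|\langle w_j,e\rangle|+o(1),\qquad V_i(y+u)\ge-Ka\quad(i<j).$$
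The event that the exponential weight in (6) exceeds 2 contributes $o(a)$ to the expectation as $a\downarrow0$, uniformly in $n$. Let $n\to\infty$, using (3) and the portmanteau theorem. Then let $a\downarrow0$, using (4). This gives
$$\sqrt n\,\mu(A)\le M\big(4|\langle w_j,e\rangle|\varphi_j+o(1)\big).\tag{8}$$

### C.4 Proof of Lemma 9

For typical $u,u'$, let $A_j$ be the set of typical $y$ such that
$$V_j(y+u)<0\le V_j(y+u'),\qquad V_i(y+u)\ge0\quad(i<j).$$
By symmetry between $x$ and $x'$,
$$\mathbb P(R(x)\ne R(x'))\le2\sum_j\mathbb E\mu(A_j)+o(1/n).$$

On $A_j$, the value $V_j(y+u)$ lies in an interval that ends at zero and has length $(|\langle w_j,h\rangle|+o(1)\|h\|)/\sqrt n$. Choose two types in the support of $P$ on which $w_j$ differs, and let $e_0$ be the difference of their unit vectors. Each step along $e_0$ changes $V_j$ by $(\langle w_j,e_0\rangle+o(1))/\sqrt n$. In this direction, we may therefore take
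$$M=1+\frac{|\langle w_j,h\rangle|+o(1)\|h\|}{|\langle w_j,e_0\rangle|}.$$
In particular, (7) gives
$$\sqrt n\,\mu(A_j)\le K(1+\|h\|).\tag{9}$$

Fix $Z\ge1$. We claim that
$$\sqrt n\,\mu(A_j)\le4\varphi_j|\langle w_j,h\rangle|+o(\sqrt s)\tag{10}$$
uniformly outside a set of pairs $(u,u')$ of probability $O(Z^{-2})+o(1)$.

If $s\to\infty$, restrict to $u,u'$ within $Z\sqrt s$ of their mean. Since $s=o(n)$, (8) applies with $e=e_0$ along every sequence of such pairs. This gives (10).

If $s$ is constant, there are finitely many pairs. With probability $1-o(1)$, both $u$ and $u'$ vanish outside the support of $P$. If $h=0$, then $A_j$ is empty. Otherwise take $e=h$. Since $F_j$ is convex near $P$, a line in direction $h$ leaves its sublevel set at most once there. Thus (8) applies with $M=1$ and again gives (10).

We have $\mathbb E\|h\|^2\le2s$. By (9) and Cauchy–Schwarz, the excluded pairs contribute at most $K\sqrt s\,(Z^{-1}+o(1))$ to $\sqrt n\,\mathbb E\mu(A_j)$. Let $n\to\infty$ and then $Z\to\infty$. Together with (5), this proves part (1).

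For part (2), a deletion moves the normalized histogram by $O(1/n)$. For a typical sample, it can change the cell only if $|V_j(nx)|\le K/\sqrt n$ for some active $j$. This set has boundedly many points on each line in direction $e_0$. Apply (7) with $s=0$. ∎

## Appendix D. Proof of Theorem 2

### D.1 Lower Bound

Use the law of Lemma 8 with $L=\lfloor(k+1)/4\rfloor$, so that $\log L\ge c\log k$. This law does not depend on the stability parameters. Take any sequence of $\eta$-maximizers and any sequence of valid parameters. It suffices to show that $\delta\ge\epsilon+c\omega_n$ along a subsequence.

Two cases follow directly from Lemma 7. If $b>pm/4$, parts (1) and (2) bound $\delta-\epsilon$ below by a positive constant. If $m\le n^{1/3}$, parts (1)–(3) bound it below by a positive multiple of $n^{-1/6}$. So assume $b\le pm/4$ and $m>n^{1/3}$.

We first relate the leave-one-out scores to the full fit. Consider only class-0 indices.

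- If $m\le n$, let $\mathcal E$ be the event that each of $I\cap I'$, $I\setminus I'$ and $I'\setminus I$ contains more than $pm/4$ copies of every trajectory in the support.
- If $m>n$, require the same of the complement of $I\cup I'$.

Each relevant set has a hypergeometric size with mean at least $m/2$. Hoeffding's inequality, applied first to its size and then to its contents, gives $\mathbb P(\mathcal E^c)=o(1/n)$.

Suppose that both $\mathcal E$ and the stability event occur. Within each relevant set, the pair $(S_i(I),S_i(I'))\in\{0,1\}^2$ depends only on the type of $i$. Since $B<1$, one disagreement would produce more than $b$ exceptional indices. So the scores agree throughout these sets. For $m>n$, this says that $H(I)=H(I')$.

For $m\le n$, let $H^-(I)$ be the set of types $z$ on which the monitor fires when it is fitted on $I$ with one copy of $z$ removed. The sets $I'\setminus I$, $I\cap I'$ and $I\setminus I'$ give, in this order,
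$$H(I)=H^-(I')=H^-(I)=H(I').$$
In both cases, $\kappa\ge\mathbb P(H(I)\ne H(I'))-o(1/n)$.

Given $I'$, the two samples differ by redrawing $s=|I\setminus I'|$ points. This variable has mean at least $(m\wedge n)/2$ and variance at most its mean. So $s\ge(m\wedge n)/4$ with probability tending to one, and Lemma 8 gives
$$\kappa\ge c\Big(1\wedge\sqrt{(m\wedge n)\log k/n}\Big).$$

If $m\ge n^{2/3}$, Lemma 7 again gives an excess of order at least $n^{-1/6}$. Otherwise, Lemma 7 and (1) give
$$\delta-\epsilon\ge c\sqrt{\frac{\epsilon\log(1/\beta)}m}+\frac c\beta\sqrt{\frac{m\log k}n}\ge2c\,\omega_n .$$

### D.2 Upper Bound

Take $B=\theta_0=\theta_1=0$ and
$$m_0=m_1=m=\Big\lceil\beta\sqrt{\epsilon n\log(1/\beta)/\log k}\Big\rceil .$$
Under i.i.d. sampling, trajectory $i$ is independent of its fitting sample. Hence $S_i(I)$ is almost surely a function of that trajectory and the fitted rule set. The stability event therefore holds whenever the fits on $I$, on $I'$, and on all their single deletions coincide.

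The exchange redraws at most $m$ points in each class. Applying Lemma 9 to both classes, the assumption holds with
$$\kappa= C\sqrt{m\log k/n}+O(n^{-1/2}).$$
Here $W=J^r/m$. Lemma 7 and (1) give
$$\delta\le\epsilon+C\sqrt{\frac{\epsilon\log(1/\beta)}m}+\frac C\beta\sqrt{\frac{m\log k}n}\le\epsilon+C\omega_n .\qquad∎$$

## Appendix E. Proof of Proposition 3

For part (1), put $Q=mk+1$. Let $x$ be the unnormalized class-0 count vector. For each residue $j$ modulo $Q$, let $x^{(j)}$ round every coordinate down to the nearest integer congruent to $j$, and let $\Sigma_j(x)$ be its coordinate sum. Choose the residue with the largest sum, breaking ties in a fixed order. Keep $[x^{(j)}_z]_+$ trajectories of type $z$. This discards at most $k(Q-1)=mk^2\le\eta n$ trajectories.

Now maximize $p_1-p_0$ over $(\mathcal S,p_0,p_1)$, allowing at most $\epsilon n$ violations among the kept trajectories and at most $\epsilon n$ in class 1. With fixed tie-breaking, this is an $\eta$-maximizer that sees class 0 only through $x^{(j)}$.

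Fix a population with count vector $v$, and put $\Sigma=\max_j\Sigma_j(v)$. Subtracting one from every coordinate of $v^{(j)}$ shows that $\Sigma_{j-1}(v)\ge\Sigma_j(v)-k$. So the $m+1$ best residues for $v$ all have sums at least $\Sigma-mk$.

Deleting one trajectory changes the rounded vector of exactly one residue, and lowers its sum by $Q$. After $m$ deletions, one of the $m+1$ best residues is untouched. Every touched residue has sum at most $\Sigma-Q<\Sigma-mk$. The winner is therefore the best untouched residue. It is among the $m+1$ best residues for $v$, and its vector is $v^{(j)}$. This proves part (1).

For part (2), use the conventions of Appendix B.1, with class-0 types $1,\dots,m+1$ and a neutral type. Predicate $j$ fires on all non-neutral types except $j$. Put $N=\lfloor\epsilon n(m+1)/m\rfloor$. For large $n$, we have $(\epsilon+\eta)n<N\le n$.

Consider the samples with exactly $N$ non-neutral trajectories. The predicate indexed by the most frequent of these types fires at most $\epsilon n$ times, so the maximal separation is one. An $\eta$-maximizer must therefore return a predicate $j$ with $x_j>0$. This is a Sperner labeling of the integer points of the simplex $\{x\in\mathbb R_+^{m+1}:\sum_jx_j=N\}$.

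Use the Freudenthal triangulation in the partial sums $x_1+\dots+x_i$, $i\le m$. Sperner's lemma gives a simplex whose $m+1$ vertices have distinct labels. Along its vertices, each partial sum rises exactly once, by one. Hence each coordinate $x_j$ takes at most two consecutive values.

Let $v$ be the coordinatewise maximum of these vertices. For each vertex $x$, the vector $v-x$ lies in $\{0,1\}^{m+1}$ and has the same sum $g$. Since the vertices are distinct, $g\le m$. Add $n-N+m-g$ neutral trajectories to $v$. The resulting population has size $n+m$ and contains all $m+1$ samples. ∎
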